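# How many regimes does Robust CVaR need? Sharp bounds under Gaussian mean uncertainty

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Risk management; Mixture uncertainty; Lower bounds

## Abstract

The Robust CVaR of Fertis, Baes and Lüthi is the worst Conditional Value-at-Risk over mixtures of $r$ fixed distributions, or regimes, whose weights lie in a norm ball. We determine how well it can reproduce, uniformly over losses with values in $[0,1]$, the worst CVaR over mixtures of Gaussian laws with identity covariance and uncertain mean. The set of means has bounded radius and is sign-symmetric and quadratically convex, which covers axis-parallel ellipsoids and boxes. We find the least error over all regimes and all norms, up to a term that vanishes as $r\to\infty$ uniformly in the number $m$ of assets. It shows that $r$ regimes are worth an $l_1$-budget of $\ln r$ on the mean. For a ball of fixed radius $\delta$ and $m\to\infty$, the threshold for vanishing error is $\ln r\sim\delta\sqrt m$. Every $l_p$-norm with $p>1$ attains this threshold, whereas the $l_1$-norm and unconstrained mixtures need $e^{\Omega(m)}$ regimes.

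## 1. Introduction

A risk figure depends on a probability model, and the expected returns are usually the least reliable part of that model. A standard remedy is to let them range over a confidence region and evaluate the worst case (Goldfarb and Iyengar, 2003). Common regions are boxes (Soyster, 1973), ellipsoids and their intersections with boxes (Ben-Tal and Nemirovski, 2000), and sets with an $l_1$-budget (Bertsimas and Sim, 2004).

Another remedy is to fix $r$ distributions, which we call regimes, and treat their mixing weights as uncertain. Zhu and Fukushima (2009) minimize the worst Conditional Value-at-Risk (CVaR) over all mixtures. Fertis et al. (2012) confine the weights to a ball of an arbitrary norm. They show that the resulting two-stage Robust CVaR can be optimized with only $r+1$ more variables than CVaR. Uncertainty within a regime has also been considered (Shyamalkumar and Wang, 2026).

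Since both the regimes and the norm are free, one might hope that two-stage sets of moderate size can stand in for any reasonable description of model uncertainty. In this paper we test this on Gaussian returns with known covariance and uncertain mean. The goal is to approximate the risk measure itself, that is, to be accurate for all losses with values in $[0,1]$ at once.

Our main result, Theorem 2.1, gives the optimal error as $r\to\infty$ for sign-symmetric, quadratically convex sets of means of bounded radius. For $m$ assets and a ball of fixed radius $\delta$, the best two-stage model acts asymptotically like a ball of radius
$$\min\{\delta,\ \ln r/\sqrt m\}.$$
With polynomially many regimes, its error is therefore asymptotically that of the non-robust CVaR. The norm constraint of Fertis et al. nevertheless brings a large gain. It lowers the number of regimes needed for a small fixed error from $e^{\Theta(m)}$ to $e^{\Theta(\sqrt m)}$.

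The closest earlier work is in information theory. Hayashi and Tan (2018) approximate each member of a parametric family by mixtures from a fixed list, with the dimension fixed and the sample size growing. The common information of Wyner (1975) is the exponential rate of the number of product laws needed to approximate many copies of a fixed joint law; see also Cuff (2013). For a Gaussian pair with correlation $t$, it equals $\frac12\ln\frac{1+t}{1-t}$ (Xu et al., 2016). Taking $m$ copies with $t=\delta/\sqrt m$ suggests the exponent $\delta\sqrt m$.

Those limit theorems have error terms $o(m)$, so they do not resolve this scale. The behavior also differs. For a fixed finite source the error jumps from 0 to 1 at the critical rate (Yu and Tan, 2018), while here it follows a continuous curve. Square-root lower bounds without sharp constants are known for sampling disjoint sets (Ambainis et al., 2003). Our problem also has a second requirement: the norm ball must exclude every mixture that would overstate the risk.

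The rest of the paper is organized in this way:

- Section 2 defines the approximation error and states the main theorem.
- Section 3 proves the lower bound. It extends to linear portfolios when the scenarios have bounded relative entropy.
- Section 4 constructs regimes and a norm that attain the bound.
- Section 5 compares the $l_p$-norms.

The standard tools that we use are stated in the appendix.

## 2. Two-stage scenario sets and their approximation error

Let $N_a=N(a,I_m)$, and take $\gamma=N_0$ as the reference measure on $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\circ$ for the componentwise product, and $\Phi$ for the standard normal distribution function.

Let $\mathcal L$ be the set of Borel functions $f:\mathbb R^m\to[0,1]$, regarded as losses. Put $Pf=\int f\,dP$. Distances between probability measures are in total variation, $\|P-Q\|_{TV}=\sup_{f\in\mathcal L}|Pf-Qf|$.

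Fix a tail probability $\alpha\in(0,1]$. Following Rockafellar and Uryasev (2000),
$$\mathrm{CVaR}^P(f)=\inf_{\eta\in\mathbb R}\{\eta+P(f-\eta)_+/\alpha\}.\tag{2.1}$$
For $f\in\mathcal L$ this equals $\int_0^1\min\{1,P(f>t)/\alpha\}\,dt$. Hence it is $(1/\alpha)$-Lipschitz in $P$, and
$$\min\{1,P(f=1)/\alpha\}\le \mathrm{CVaR}^P(f)\le Pf/\alpha.\tag{2.2}$$
For a set $S$ of probability measures, let $\mathrm{RCVaR}^S(f)=\sup_{P\in S}\mathrm{CVaR}^P(f)$.

**Definition 2.1** (Fertis et al., 2012). A *two-stage set* with $r$ regimes is a set
$$S=\Big\{\sum_{k=1}^r\xi_kP_k:\ \xi\in\Delta_r,\ \|\xi-\xi_0\|\le\phi\Big\}.$$
Here $\Delta_r$ is the probability simplex, $\xi_0\in\Delta_r$, $\phi>0$, and $\|\cdot\|$ is any norm. The $P_k$ are probability measures with bounded densities with respect to $\gamma$.

**Definition 2.2.** A set $K\subset\mathbb R^m$ is *regular* if $K=\{a:(a_1^2,\dots,a_m^2)\in C\}$, where $C\subset\mathbb R_+^m$ is nonempty, compact, convex, and closed under decreasing coordinates within $\mathbb R^m_+$.

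These are the orthosymmetric, quadratically convex sets of Donoho et al. (1990). They include centered axis-parallel ellipsoids and boxes, and their intersections. Any nondegenerate Gaussian model with an ellipsoid of means takes this form after an affine change of coordinates.

The target scenario set is $\mathcal G(K)=\operatorname{conv}\{N_a:a\in K\}$. We take the convex hull because two-stage sets are convex. The lower bound of Section 3 holds without it. Define
$$\operatorname{err}(S,K)=\sup_{f\in\mathcal L}\big|\mathrm{RCVaR}^S(f)-\mathrm{RCVaR}^{\mathcal G(K)}(f)\big|,$$
and let $e(K,r)$ be its infimum over all two-stage sets with at most $r$ regimes.

The answer involves two functions:
$$d(K,\Gamma)=\max_{a\in K}\ \min_{\|b\|_1\le\Gamma}|a-b|,$$
$$\omega_\alpha(d)=\frac{\Phi(t)-\Phi(t-d)}{\alpha},\qquad t=\min\{d/2,\ \Phi^{-1}(\alpha)\}.\tag{2.3}$$
The first measures the part of the uncertainty that a budget $\Gamma$ leaves uncovered. The second converts an error in the mean into an error in CVaR.

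**Lemma 2.1.** *The function $\omega_\alpha$ is nondecreasing and $(1/\alpha)$-Lipschitz. If $P=\sum_i\pi_iN_{a_i}$ and $P'=\sum_i\pi_iN_{b_i}$ are mixtures with $|a_i-b_i|\le d$ for all $i$, then*
$$\mathrm{CVaR}^P(f)-\mathrm{CVaR}^{P'}(f)\le\omega_\alpha(d),\qquad f\in\mathcal L.$$

**Proof.** We have
$$\omega_\alpha(d)=\sup_{u\in\mathbb R}\big[\min\{1,\Phi(u)/\alpha\}-\min\{1,\Phi(u-d)/\alpha\}\big].$$
Indeed, the bracket is nonincreasing for $u\ge\Phi^{-1}(\alpha)$, and $\Phi(u)-\Phi(u-d)$ is unimodal with mode $d/2$. This gives the first assertion.

By Proposition A.1(a) and Jensen's inequality, $P(A)\le\Phi(\Phi^{-1}(P'(A))+d)$ for every event $A$. Apply this to $A=\{f>t\}$ and integrate over $t$. □

**Theorem 2.1.** *For all $\delta,\varepsilon>0$ and $\alpha\in(0,1]$, there is $r_0$ such that*
$$\big|e(K,r)-\omega_\alpha(d(K,\ln r))\big|\le\varepsilon$$
*for every $r\ge r_0$, every $m$, and every regular $K\subset\delta\mathbb B$.*

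The proof occupies Sections 3 and 4.

For the ball, $d(\delta\mathbb B,\Gamma)=(\delta-\Gamma/\sqrt m)_+$. Also, $e(K,r)$ is nonincreasing in $r$, and Lemma 2.1 gives $\operatorname{err}(\{\gamma\},\delta\mathbb B)\le\omega_\alpha(\delta)$. We obtain the following.

**Corollary 2.1.** *Fix $\delta$ and $\alpha$. If $m\to\infty$ and $\ln r/\sqrt m\to\rho\in[0,\infty)$, then*
$$e(\delta\mathbb B,r)\to\omega_\alpha\big((\delta-\rho)_+\big).$$
*For $\rho=0$, the non-robust CVaR attains this limit.*

## 3. Lower bound

### 3.1. A loss that every regime underestimates

Each regime assigns roughly nominal risk, or less, to a non-negligible set of portfolios. By concentration of measure, a typical portfolio is close to all $r$ of these sets. The $r$ corrections that move it into them are so small that, with high nominal probability, none of them pays much more than $\ln r$.

The use of exponential moments of the distance to a set goes back to Maurey (1991) and Talagrand (1995). We need the Gaussian constant $1/2$ on the discrete cube. For the particular sets at hand, we obtain it from a martingale argument.

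Below, $Z$ is a standard normal variable.

**Proposition 3.1.** *Let $\delta,L>0$ and $\varepsilon\in(0,1)$. Let $r$ be large enough in terms of these constants, and put $\Gamma=\ln r$. Suppose that*

- *$P_1,\dots,P_r$ are probability measures on $\mathbb R^m$;*
- *$w\in[0,1]^m$ and $|w|\ge\Gamma/\delta$;*
- *$g:\mathbb R\to[0,1]$ is nondecreasing, with three continuous derivatives bounded in absolute value by $L$.*

*Then, for at least a fraction $1-\varepsilon$ of the vectors $s\in\{-1,1\}^m$, there is a Borel set $T$ with $\gamma(T)\ge1-\varepsilon$ and*
$$\int_T g\Big(\frac{\langle w\circ s,x\rangle-(1+\varepsilon)\Gamma}{|w|}\Big)\,P_k(dx)\le Eg(Z)+\varepsilon,\qquad k=1,\dots,r.\tag{3.1}$$

**Proof.** Put $n=|w|^2\ge\Gamma^2/\delta^2$, $\lambda=\varepsilon/8$, $C=\lambda^{-1}\ln(4/\varepsilon)$ and $\bar g=Eg(Z)$. Write $y=y(x)=w\circ x/|w|$, and let
$$T_0=\Big\{x:\ \big||y|^2-1\big|\le n^{-1/4},\ \ \sum_iy_i^4\le n^{-3/4}\Big\}.$$
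Under $\gamma$, the variable $|y|^2$ has mean 1 and variance at most $2/n$, and $\sum_iy_i^4$ has mean at most $3/n$. Thus $\gamma(T_0)\ge1-5n^{-1/4}$. Define
$$G_k(z)=\int_{T_0}g(\langle z,y(x)\rangle)\,P_k(dx),\qquad A_k=\{z\in\mathbb R^m:G_k(z)\le\bar g+\varepsilon\}.$$
The sets $A_k$ are closed. We proceed in three steps.

(a) *Let $F\subset\{-1,1\}^m$ have uniform probability $e^{-I}\ge r^{-2}$. For each $k$, some $s\in F$ satisfies*
$$(1-\lambda)\operatorname{dist}(s,A_k)^2/2\le I+C.$$

Let $s$ be uniform on $F$, and put $b_i=E[s_i\mid s_1,\dots,s_{i-1}]$. The chain rule for probabilities gives $\prod_i(1+b_is_i)=e^I$. The binomial series gives
$$E\big[(1+b_is_i)^{-\lambda}\mid s_1,\dots,s_{i-1}\big]=\frac{(1+b_i)^{1-\lambda}+(1-b_i)^{1-\lambda}}2\le e^{-\lambda(1-\lambda)b_i^2/2}.$$
Conditioning successively, we get
$$E\,e^{\lambda(1-\lambda)|b|^2/2}\le e^{\lambda I}.$$
Jensen's inequality now gives $E|b|^2\le5\Gamma$, and Markov's inequality gives
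$$\Pr\{(1-\lambda)|b|^2/2>I+C\}\le\varepsilon/4.\tag{3.2}$$

Fix $x\in T_0$. The variables $Y_i=s_i-b_i$ are martingale differences, bounded by 2, with conditional variances $1-b_i^2$. We use Lindeberg's replacement method. Let $Z_i$ be independent standard normal variables, independent of $s$, and put
$$R_i=\sum_{j<i}y_jY_j+\sum_{j>i}y_jZ_j.$$
Taylor's formula gives
$$|Eg(R_i+y_iY_i)-Eg(R_i+y_iZ_i)|\le L\,y_i^2\,Eb_i^2+L|y_i|^3.$$
On $T_0$ we have $\sum_iy_i^2b_i^2\le n^{-3/8}|b|$ and $\sum_i|y_i|^3\le\sqrt2\,n^{-3/8}$. Also $|Eg(|y|Z)-\bar g|\le Ln^{-1/4}$. Summing over $i$,
$$Eg(\langle s-b,y\rangle)\le\bar g+Ln^{-3/8}\big(\sqrt{5\Gamma}+\sqrt2\big)+Ln^{-1/4}.$$
Since $\Gamma\le\delta\sqrt n$, the right side is at most $\bar g+\varepsilon/4$ for large $r$.

Integrating over $x$ gives $EG_k(s-b)\le\bar g+\varepsilon/4$. As $0\le G_k\le1$, Markov's inequality shows that $s-b\in A_k$ with probability at least $3\varepsilon/4$. Together with (3.2), this proves (a). In particular, $A_k$ is nonempty.

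(b) *For at least a fraction $1-\varepsilon$ of the sign vectors,*
$$\sum_{k=1}^r e^{\operatorname{dist}(s,A_k)^2/2}\le r^{1+\varepsilon/2}.\tag{3.3}$$

Let $s$ be uniform on the whole cube, and put $H_k=\exp\big((1-\lambda)\operatorname{dist}(s,A_k)^2/2-C\big)$. For $1\le t\le r^2$ we have $\Pr\{H_k>t\}<1/t$. Otherwise (a), applied to $F=\{H_k>t\}$, would give a point of $F$ with $H_k\le t$.

Hence $E\min\{H_k,r^2\}\le1+2\Gamma$, and
$$\Pr\Big\{\sum_kH_k>r^{1+\lambda}\Big\}\le r^{-1}+(1+2\Gamma)r^{-\lambda}\le\varepsilon.$$
Outside this event, the left side of (3.3) is at most $(e^Cr^{1+\lambda})^{1/(1-\lambda)}$. This proves (b) for large $r$, because $(1+\lambda)/(1-\lambda)<1+\varepsilon/2$.

(c) *Construction of $T$.* Let $s$ satisfy (3.3), and let $z_k$ be a point of $A_k$ nearest to $s$. Put
$$T=\{x\in T_0:\ \langle w\circ(s-z_k),x\rangle\le(1+\varepsilon)\Gamma\ \text{ for all }k\}.$$
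Since $0\le w_i\le1$, the exponential Markov inequality gives
$$\gamma(T_0\setminus T)\le r^{-1-\varepsilon}\sum_ke^{|s-z_k|^2/2}\le r^{-\varepsilon/2}.$$
So $\gamma(T)\ge1-\varepsilon$ for large $r$. On $T$, the argument of $g$ in (3.1) is at most $\langle z_k,y(x)\rangle$. The integral is therefore at most $G_k(z_k)\le\bar g+\varepsilon$. □

**Theorem 3.1.** *Let $\delta,\varepsilon>0$, and let $r$ be large enough in terms of $\delta,\varepsilon,\alpha$. Let $K\subset\delta\mathbb B$ be nonempty, compact, and invariant under sign changes of the coordinates. For any probability measures $P_1,\dots,P_r$, there are $a\in K$ and $f\in\mathcal L$ such that*
$$\mathrm{CVaR}^{N_a}(f)-\mathrm{RCVaR}^{\operatorname{conv}\{P_1,\dots,P_r\}}(f)\ge\omega_\alpha(d(K,\ln r))-\varepsilon.$$

**Proof.** Put $\Gamma=\ln r$ and $d=d(K,\Gamma)$. We may assume $d>0$. Choose $a\in K$ with $a\ge0$ at distance $d$ from the $l_1$-ball of radius $\Gamma$. Its projection $b$ on that ball has the form $b_i=(a_i-\nu)_+$, with $\nu>0$ and $\|b\|_1=\Gamma$.

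Set $w=(a-b)/\nu\in[0,1]^m$. Since $w_i=1$ whenever $b_i>0$,
$$\langle w,a\rangle=\Gamma+|w|\,d.$$
In particular, $|w|\ge\Gamma/\delta$.

Let $t$ be as in (2.3), and let $\tau\in(0,1)$. Choose a smooth nondecreasing $g$ that equals 0 on $(-\infty,d-t]$ and 1 on $[d-t+\tau,\infty)$, with derivative bounds depending only on $\tau$. Apply Proposition 3.1 with accuracy $\tau$ to obtain $s$ and $T$. Let $f$ be the integrand of (3.1) multiplied by $1_T$. Every mixture $P$ of the regimes satisfies
$$Pf\le\Phi(t-d)+\tau.$$

Under $N_{a\circ s}$, the argument of $g$ is normal with variance 1 and mean $d-\tau\Gamma/|w|\ge d-\tau\delta$. By Proposition A.1(b), the complement of $T$ has probability at most $e^{\delta^2/2}\sqrt\tau$. Thus
$$N_{a\circ s}(f=1)\ge\Phi(t)-(1+\delta)\tau-e^{\delta^2/2}\sqrt\tau.$$
We have $a\circ s\in K$ and $\Phi(t)\le\alpha$. The claim follows from (2.2) when $\tau$ is small. □

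This proves the lower bound in Theorem 2.1. The error is an underestimate of risk, so enlarging the norm ball cannot remove it.

### 3.2. Portfolios

The loss above is a smoothed digital option that is cancelled on an unlikely event. If the scenarios stay statistically close to the nominal model, ordinary long-short portfolios show the same limitation.

Put $\ell_s(x)=\langle s,x\rangle/\sqrt m$ for $s\in\{-1,1\}^m$. Mean uncertainty of radius $\delta$ raises the CVaR of each $\ell_s$ by $\delta$.

**Corollary 3.1.** *Fix $\alpha\in(0,1)$ and $\rho,D>0$. Let $S$ consist of mixtures of at most $e^{\rho\sqrt m}$ fixed regimes, and suppose that $\mathrm{KL}(P\|\gamma)\le D$ for all $P\in S$. Then, for a fraction $1-o(1)$ of the sign vectors $s$,*
$$\mathrm{RCVaR}^S(\ell_s)\le\mathrm{CVaR}^\gamma(\ell_s)+\rho+o(1)$$
*as $m\to\infty$, uniformly in $S$.*

**Proof.** Repeat regimes so that $r=\lceil e^{\rho\sqrt m}\rceil$. Let $q=\Phi^{-1}(1-\alpha)$ and $R\ge1$. Choose a smooth nondecreasing $g$ with values in $[0,1]$, bounded derivatives, and
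$$0\le Rg(u)-\min\{(u-q)_+,R\}\le1/R.$$
Apply Proposition 3.1 with $w=(1,\dots,1)$ and $\delta=\rho+1$. Put $\rho'=(1+\varepsilon)\ln r/\sqrt m$. For each $s$ and $T$ that it provides,
$$(\ell_s-\rho'-q)_+\le R\,g(\ell_s-\rho')1_T+R\,1_{T^c}+(\ell_s-\rho'-q)^2/R.$$
For $P\in S$, Proposition A.2(c) gives $P\ell_s^2\le4D+2\ln2$ and $P(T^c)\le(D+\ln2)/\ln(1/\varepsilon)$. Therefore
$$P(\ell_s-\rho'-q)_+\le E(Z-q)_++R\varepsilon+\frac{R(D+\ln2)}{\ln(1/\varepsilon)}+\frac{C}{R},$$
where $C$ depends only on $\alpha,\rho,D$. Use $\eta=\rho'+q$ in (2.1). Then choose $R$ large, $\varepsilon$ small and $m$ large, in that order. □

## 4. Optimal two-stage sets

### 4.1. Random regimes

For $v\in[0,1)^m$, put $V=\operatorname{diag}(v)$ and $Q_u=N(u,I_m-V)$. Averaging $Q_u$ over $u\sim N(b,V)$ gives $N_b$. We draw the centers $u$ from $N(0,V)$ and reweight them to imitate this average. The logarithm of the required sample size is essentially
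$$c(v,b)=\frac12\sum_{i=1}^m\Big(v_i+\frac{b_i^2}{v_i}\Big).$$
We define $c$ for all $v\ge0$, with $0/0=0$ and $t/0=\infty$ for $t>0$.

The next lemma is a version of the soft covering argument of Wyner (1975) and Cuff (2013). Its absolute values lie inside the sum, which will let us control every mixture in a norm ball.

**Lemma 4.1.** *There are absolute constants $C_0,\Gamma_0$ with the following property. Suppose that*
$$\Gamma\ge\Gamma_0,\qquad \max_iv_i\le\Gamma^{-1/2},\qquad c(v,b)\le\Gamma,\qquad \ln N\ge c(v,b)+3\Gamma^{3/4}.$$
*Let $U_1,\dots,U_N$ be independent with law $N(0,V)$. With probability at least $1/2$, there is $\xi\in\Delta_N$ such that*
$$\sup_{f\in\mathcal L}\sum_k\xi_k|Q_{U_k}f-N_bf|\le C_0\Gamma^{-1/4},\qquad \max_k\xi_k\le\frac2N\exp\Big(\sum_i\frac{b_i^2}{2v_i}+\Gamma^{3/4}\Big).$$
*If $b=0$, then $\xi$ can be taken uniform.*

**Proof.** Put $I=\sum_ib_i^2/(2v_i)$, $J=\sum_iv_i/2$, $M=e^{I+\Gamma^{3/4}}$ and $B=e^{J+\Gamma^{3/4}}$. Then $MB/N\le e^{-\Gamma^{3/4}}$. Let $\ell=dN(b,V)/dN(0,V)$ and $h_u=dQ_u/dN_b$.

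Let $U'\sim N(b,V)$ and, given $U'$, let $X\sim Q_{U'}$. The variable $\ln\ell(U')$ has mean $I$ and variance $2I$. The variable $\ln h_{U'}(X)$ is a sum of independent terms
$$-\tfrac12\ln(1-v_i)+\tfrac12(Z_i^2-Z_i'^2),$$
where $Z_i,Z_i'$ are standard normal with correlation $\sqrt{1-v_i}$. Its mean is at most $J+\sqrt\Gamma$, and its variance is $2J$. Chebyshev's inequality gives
$$\Pr\{\ell(U')>M\}+\Pr\{h_{U'}(X)>B\}=O(\Gamma^{-1/2}).\tag{4.1}$$

Set $p_k=\ell(U_k)1\{\ell(U_k)\le M\}/N$. The sum of the $p_k$ has mean $1-O(\Gamma^{-1/2})$ and variance at most $M/N$. It is therefore at least $1/2$ with probability at least $3/4$.

The function $D_f(u)=Q_uf-N_bf$ is 1-Lipschitz, by Proposition A.1(a) after rescaling, and $ED_f(U')=0$. Proposition A.1(c) gives $E|D_f(U')|\le\Gamma^{-1/4}$. Let $\sigma_k$ be independent random signs. By Proposition A.2(a),
$$E\sup_f\sum_kp_k|D_f(U_k)|\le\Gamma^{-1/4}+2E\int\Big|\sum_k\sigma_kp_k(h_{U_k}-1)\Big|\,dN_b.$$

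Split $h_u$ into $h_u1\{h_u>B\}$ and $\tilde h_u=h_u1\{h_u\le B\}$. By (4.1), the first part contributes $O(\Gamma^{-1/2})$ to the last expectation. By the Cauchy–Schwarz inequality, the rest contributes at most
$$\Big(N\,E\Big[p_1^2\int(\tilde h_{U_1}-1)^2\,dN_b\Big]\Big)^{1/2}\le\sqrt{M(B+1)/N}.$$
Markov's inequality now bounds the supremum by $O(\Gamma^{-1/4})$ with probability at least $3/4$. Take $\xi_k=p_k/\sum_jp_j$. If $b=0$, then $\ell=1$ and $\xi$ is uniform. □

To serve all means at once, we need a net whose size does not depend on $m$. Let $Z$ be a standard normal vector. If $c(v,b)\le\Gamma$, then
$$\langle b,Z\rangle\le\frac12\sum_i\Big(\frac{b_i^2}{v_i}+v_iZ_i^2\Big)\le\Gamma+\frac12\sum_iv_i(Z_i^2-1).$$
By Proposition A.1(e), every subset of $\{b:c(v,b)\le\Gamma\}$ therefore contains a $\tau$-net of size at most
$$\exp(C_1\Gamma^2/\tau^2).\tag{4.2}$$

### 4.2. Choice of the variances

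We have $\min_vc(v,b)=\|b\|_1$, which explains the budget in Theorem 2.1. The minimizer depends on $b$, however, and we can afford only a few choices of $v$. Quadratic convexity resolves this through a minimax exchange, as in Donoho et al. (1990).

**Lemma 4.2.** *Let $\delta>0$ and $\tau\in(0,1/3)$, and let $\Gamma$ be large enough in terms of them. For every regular $K\subset\delta\mathbb B$, there is a set $\mathcal V\subset[0,\Gamma^{-1/2}]^m$, of size bounded in terms of $\delta$ and $\tau$ only, with the following property. For every $a\in K$, there are $v\in\mathcal V$ and $b\in K$ with*
$$c(v,b)\le(1-\tau)\Gamma,\qquad |a-b|\le d(K,\Gamma)+(1+3\delta)\tau.$$

**Proof.** Write $d=d(K,\Gamma)\le\delta$. For $\lambda>0$ and $v\ge0$, let
$$H(\lambda,v,a)=\min_b\Big\{c(v,b)+\frac{|a-b|^2}{2\lambda}\Big\}=\frac12\sum_i\Big(v_i+\frac{a_i^2}{v_i+\lambda}\Big).$$
The minimum is attained at $b_i=a_iv_i/(v_i+\lambda)$, and this point lies in $K$ if $a$ does.

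For $a\in K$, take instead the projection $b$ of $a$ on the $l_1$-ball of radius $\Gamma$, and $v_i=|b_i|\le\delta$. This gives $H\le\Gamma+d^2/(2\lambda)$. The function $H$ is convex in $v$ and affine in $(a_1^2,\dots,a_m^2)$. By Proposition A.2(b), for each $\lambda$ there is thus a single $v(\lambda)\in[0,\delta]^m$ with
$$H(\lambda,v(\lambda),a)\le\Gamma+\frac{d^2}{2\lambda}\qquad\text{for all }a\in K.\tag{4.3}$$

Let $\lambda_j=\frac{\tau^2}{2\Gamma}(1+\tau^2/\delta^2)^j$ for $j=0,\dots,j^*$, where $j^*$ is the first index with $\lambda_{j^*}\ge(\delta+1)^2/(\tau\Gamma)$. The number $j^*$ depends only on $\delta$ and $\tau$. Join consecutive points $(\lambda_j,v(\lambda_j))$ by segments.

Fix $a\in K$, and let $b$ be the minimizer in the definition of $H$. It varies continuously along this path. Since $H$ is jointly convex in $(\lambda,v)$, on the segment starting at $\lambda_j$ we have
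$$c(v,b)+\frac{|a-b|^2}{2\lambda}\le\Gamma+\frac{d^2}{2\lambda_j}\le\Gamma+\frac{(d+\tau)^2}{2\lambda}.\tag{4.4}$$

At the start of the path, (4.3) gives $|a-b|^2\le d^2+\tau^2$. If $|a-b|\le d+\tau$ at the end, then (4.4) gives $c(v,b)\le(1+\tau/2)\Gamma$ there. Otherwise $|a-b|=d+\tau$ at some point, and there (4.4) gives $c(v,b)\le\Gamma$. In both cases, some point of the path satisfies
$$|a-b|\le d+\tau,\qquad c(v,b)\le(1+\tau/2)\Gamma.$$

We now make three modifications.

1. The vector $v$ is a convex combination of $v(\lambda_j)$ and $v(\lambda_{j+1})$ for some $j$. Round both coefficients up to multiples of $\tau/(4+4\delta^2/\tau^2)$. By (4.3), each $\frac12\sum_iv_i(\lambda_j)$ is at most $(1+\delta^2/\tau^2)\Gamma$, so the cost is now at most $(1+\tau)\Gamma$. The number of possible vectors $v$ is bounded in terms of $\delta$ and $\tau$.
2. Multiply $v$ and $b$ by $1-3\tau$. The cost is homogeneous of degree one, so it becomes at most $(1-2\tau)\Gamma$. The distance $|a-b|$ grows by at most $3\tau\delta$.
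3. Replace $v_i$ by $\min\{v_i,\Gamma^{-1/2}\}$. The cost grows by at most $\delta^2\sqrt\Gamma/2\le\tau\Gamma$.

The vectors $v$ that can result form $\mathcal V$. □

### 4.3. Choice of the norm

**Proof of the upper bound in Theorem 2.1.** Fix $\tau\in(0,1/3)$, let $r$ be large, and put $\Gamma=\ln r$. Take $\mathcal V$ from Lemma 4.2.

For each $v\in\mathcal V$, choose a $\tau$-net of $\{b\in K:c(v,b)\le(1-\tau)\Gamma\}$ of size at most (4.2). Draw $\lceil\Gamma^3\rceil$ independent samples from $N(0,V)$, each of size $N=\lceil r^{1-\tau/2}\rceil$. For a given net point, the conclusion of Lemma 4.1 fails for all these samples with probability at most $2^{-\Gamma^3}$. By a union bound, some realization serves every net point.

Take the corresponding measures $Q_{U_k}$, for all $v\in\mathcal V$, as regimes. They have bounded densities with respect to $\gamma$, because a center has coordinate 0 wherever $v_i=0$. Their number is at most $|\mathcal V|\lceil\Gamma^3\rceil N\le r$.

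We thus have finitely many points $b^j\in K$ and probability vectors $\xi^j$ with
$$\sum_k\xi^j_k\,|P_kf-N_{b^j}f|\le\tau,\qquad f\in\mathcal L.\tag{4.5}$$
Every $a\in K$ is within distance $d'=d(K,\Gamma)+(2+3\delta)\tau$ of some $b^j$.

Discard the regimes that no $\xi^j$ uses, and define the norm
$$\|z\|=\min\Big\{\sum_jt_j:\ t\ge0,\ \ |z_k|\le\sum_jt_j\xi^j_k\ \text{ for all }k\Big\}.$$
Let $S$ be the two-stage set with this norm, center $\xi^1$ and radius 2.

Every $\xi^j$ is feasible. By (4.5) and convexity, every mixture of the $N_{b^j}$ is within $\tau$ of $S$. Lemma 2.1 gives
$$\mathrm{RCVaR}^{\mathcal G(K)}(f)\le\mathrm{RCVaR}^S(f)+\omega_\alpha(d')+\tau/\alpha.$$

Conversely, let $\xi$ be feasible. Then $\|\xi\|\le3$, so we can write $\xi=\sum_j\zeta^j$ with $0\le\zeta^j\le t_j\xi^j$ and $\sum_jt_j\le3$. The numbers $\pi_j=\sum_k\zeta^j_k$ sum to 1. By (4.5),
$$\Big|\sum_k\xi_kP_kf-\sum_j\pi_jN_{b^j}f\Big|\le\sum_{j,k}\zeta^j_k\,|P_kf-N_{b^j}f|\le3\tau,\qquad f\in\mathcal L.$$
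Hence $\mathrm{RCVaR}^S(f)\le\mathrm{RCVaR}^{\mathcal G(K)}(f)+3\tau/\alpha$. Choosing $\tau$ small completes the proof. □

## 5. The role of the norm

The norm of Section 4.3 has a long description. For balls, the usual norms are just as good. These include the $l_\infty$- and $l_2$-norms, for which the discretized problem of Fertis et al. (2012) is a linear or a second-order cone program.

### 5.1. The $l_p$-norms with $p>1$

The main difficulty is to exclude all mixtures that overstate the risk. We adapt the isoperimetric proof of Gaussian large deviation bounds (see Ledoux, 1996), and apply it to many regimes simultaneously.

**Theorem 5.1.** *Fix $\delta>0$, $\varepsilon\in(0,1)$ and $p\in(1,\infty]$. Let $K$ be the centered axis-parallel ellipsoid with semi-axes $\delta_1,\dots,\delta_m\in(0,\delta]$. Put*
$$W=\Big(\sum_i\delta_i^2\Big)^{1/2},\qquad v_i=\delta_i^2/W,\qquad n=\lceil e^{(1+\varepsilon)W/2}\rceil,\qquad r=n\lceil e^{W/2}\rceil.$$
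*For large $W$, let $S$ have regimes $Q_{U_1},\dots,Q_{U_r}$ with independent $U_k\sim N(0,V)$, uniform center $\xi_0$, the $l_p$-norm, and radius $\phi=2n^{1/p-1}$.*

*As $W\to\infty$, the Hausdorff distance in total variation between $S$ and $\mathcal G(K)$ tends to 0 in probability, uniformly in $m$ and the semi-axes.*

**Proof.** Fix $\tau\in(0,1)$, and use Lemma 4.1 with $\Gamma=2W$. Write $|a|_K^2=\sum_ia_i^2/\delta_i^2$. Then
$$\sum_iv_i=W,\qquad \sum_ia_i^2/v_i=W|a|_K^2,\qquad |a|\le\delta|a|_K.$$

(a) *Every member of $\mathcal G(K)$ is close to $S$.* For $b\in(1-\tau)K$ we have $c(v,b)\le W$. By (4.2), the set $(1-\tau)K$ has a $\tau$-net of size $e^{O(W^2)}$. Form $\lceil W^3\rceil$ disjoint blocks of $\lfloor r/\lceil W^3\rceil\rfloor$ regimes.

With probability tending to 1, every net point $b$ receives a vector $\xi$ from Lemma 4.1 in some block. For large $W$, this vector satisfies
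$$\max_k\xi_k\le r^{-1}e^{(1-\tau)^2W/2+o(W)}\le1/n.$$
Thus both $\xi$ and $\xi_0$ have $l_p$-norm at most $n^{1/p-1}$, and $\xi$ is feasible. By Proposition A.1(a) and convexity, every member of $\mathcal G(K)$ is within $(1+\delta)\tau+o(1)$ of $S$.

(b) *Few regimes overstate any given loss.* Put $h(f)=\max_{a\in K}N_af$ and $n'=\lceil n/W\rceil$. We claim that, with probability tending to 1,
$$\#\{k:\ Q_{U_k}f>h(f)+3\tau\delta\}<n'\qquad\text{for all }f\in\mathcal L.\tag{5.1}$$

Let $\kappa=\varepsilon/3$, $Q'_u=N(u,(1-\kappa)I_m-V)$, $N'_u=N(u,(1-\kappa)I_m)$ and $\theta=C_0\Gamma^{-1/4}$. Let $A$ be the closed set of tuples $(u_1,\dots,u_{n'})$ with
$$\sup_{f\in\mathcal L}\frac1{n'}\sum_k|Q'_{u_k}f-N'_0f|\le\theta.$$
Rescale by $(1-\kappa)^{-1/2}$ and apply Lemma 4.1 with $b=0$. The cost is $W/(2-2\kappa)\le(1+\varepsilon/2)W/2$, so $n'$ is large enough. Hence $A$ has probability at least $1/2$ under $N(0,V)^{\otimes n'}$.

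By Proposition A.1(d), any fixed $n'$ of the centers can be written as
$$U_k=u_k+a_k,\qquad (u_k)\in A,\qquad \frac1{n'}\sum_k|a_k|_K^2\le(1+\tau)^2,\tag{5.2}$$
except with probability $\exp(-n'W(1+\tau)^2/2)$. The number of index sets of size $n'$ is at most
$$(er/n')^{n'}=\exp\big(n'(W/2+O(\ln W))\big).$$
So, with probability tending to 1, every such index set has a decomposition (5.2).

Fix such an index set and $f\in\mathcal L$. Put $D_k(x)=|Q'_{u_k+x}f-N'_xf|$. Applying the definition of $A$ to the translates of $f$ gives $\sum_kD_k(x)\le\theta n'$ for every $x$. Thus all but a fraction $\sqrt\theta$ of the indices satisfy
$$\int D_k\,dN(0,\kappa I_m)\le\sqrt\theta.$$
By (5.2), at least a fraction $1-(1+\tau)^2/(1+2\tau)^2$ of the indices satisfy $|a_k|_K\le1+2\tau$. For large $W$, some index has both properties. For this index, Proposition A.1(b) gives
$$Q_{U_k}f-N_{a_k}f\le\int D_k\,dN(a_k,\kappa I_m)\le e^{9\delta^2/(2\kappa)}\theta^{1/4}\le\tau\delta.$$
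Also $N_{a_k}f\le h(f)+2\tau\delta$, since $a_k$ is within $2\tau\delta$ of $K$. Every index set of size $n'$ therefore contains an index that is not counted in (5.1). This proves the claim.

(c) *Every member of $S$ is close to $\mathcal G(K)$.* A feasible $\xi$ has $\|\xi\|_p\le3n^{1/p-1}$. By Hölder's inequality, it puts mass at most $3(n'/n)^{1-1/p}=o(1)$ on the regimes counted in (5.1). Hence, for large $W$,
$$Pf\le h(f)+4\tau\delta\qquad\text{for all }P\in S,\ f\in\mathcal L.$$
The set $\mathcal L$ is convex and weakly-* compact in $L^\infty(\gamma)$. Proposition A.2(b) gives
$$\inf_{P'\in\mathcal G(K)}\|P-P'\|_{TV}=\sup_{f\in\mathcal L}\big(Pf-h(f)\big)\le4\tau\delta.$$
Since $\tau$ is arbitrary, the theorem follows. □

**Corollary 5.1.** *Corollary 2.1 remains true if the norm is required to be the $l_p$-norm, for any fixed $p\in(1,\infty]$, and the center is required to be uniform.*

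**Proof.** Only the upper bound needs proof. For $\rho=0$, take $S=\{\gamma\}$. Otherwise apply Theorem 5.1 to the ball of radius $\delta'=\min\{\delta,\rho/(1+\varepsilon)\}$. It uses $\exp((1+\varepsilon/2+o(1))\delta'\sqrt m)\le r$ regimes. By Lemma 2.1, the error is at most $\omega_\alpha(\delta-\delta')+o(1)$. Let $\varepsilon\to0$. □

### 5.2. The $l_1$-norm and unconstrained mixtures

The restriction $p>1$ is necessary. An $l_1$-ball of radius 2 contains the whole simplex, so the next theorem also covers the mixture model of Zhu and Fukushima (2009).

**Theorem 5.2.** *For all $\delta>0$ and $\alpha\in(0,1]$, there are $c_0,\varepsilon_0>0$ with the following property. For large $m$, every two-stage set $S$ with the $l_1$-norm and at most $e^{c_0m}$ regimes has $\operatorname{err}(S,\delta\mathbb B)>\varepsilon_0$.*

**Proof.** Choose $u$ so large that $2\Phi(-u)<\Phi(\delta/2-u)\le\alpha$, and put
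$$\varepsilon_0=\big(\Phi(\delta/2-u)-2\Phi(-u)\big)/12.$$
Suppose that $\operatorname{err}(S,\delta\mathbb B)\le\varepsilon_0$.

Let $t=\min\{\phi/2,1\}$, $\mu_0=\sum_k\xi_{0k}P_k$, and $\mu_k=tP_k$ for $k\ge1$. The set $S$ contains $\mu_0$ and every $(1-t)\mu_0+\mu_k$ with $k\ge1$. So each $\mu_k$ is dominated by a member of $S$. Moreover, every feasible $\xi$ has $\sum_k(\xi_k-\xi_{0k})_+\le t$, and therefore
$$Pf\le2\max_{0\le k\le r}\mu_kf,\qquad P\in S,\ f\in\mathcal L.\tag{5.3}$$

Choose $\Lambda$ with $e^{\delta^2/2}\Lambda^{-1/2}\le\alpha\varepsilon_0$. The set $A_k=\{d\mu_k/d\gamma>\Lambda\}$ has $\gamma(A_k)\le1/\Lambda$. By Proposition A.1(b), the target risk of $1_{A_k}$ is at most $\varepsilon_0$. Thus $\mathrm{RCVaR}^S(1_{A_k})\le2\varepsilon_0$, and $\mu_k(A_k)\le2\varepsilon_0$. Let $\mu'_k\le\Lambda\gamma$ be the restriction of $\mu_k$ to the complement of $A_k$.

Let $g$ equal 0 on $(-\infty,u]$ and 1 on $[u+\delta/2,\infty)$, and be linear in between. For a unit vector $z$, put $f_z(x)=g(\langle z,x\rangle)$. The map $z\mapsto\mu'_kf_z$ is $(2\Lambda/\delta)$-Lipschitz.

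Let $z$ be uniform on the sphere. Then $E_zf_z(x)=E_zg(|x|z_1)$, and this function of $x$ differs from $Eg(Z)$ by $o(1)$ in $L^1(\gamma)$. Hence $E_z\mu'_kf_z\le\Phi(-u)+o(1)$, uniformly in $k$. If $c_0$ is small enough, Proposition A.1(f) and a union bound give a $z$ with
$$\mu_kf_z\le\Phi(-u)+4\varepsilon_0,\qquad k=0,\dots,r.$$
But $N_{\delta z}(f_z=1)=\Phi(\delta/2-u)$. By (2.2) and (5.3), the error at $f_z$ is at least $4\varepsilon_0/\alpha$, a contradiction. □

Conversely, $e^{O(m)}$ unconstrained regimes achieve any fixed accuracy. It suffices to center them on a net of $\delta\mathbb B$, with covariance slightly below $I_m$.

## 6. Conclusions

For Gaussian returns and regular sets of means of bounded radius, we have determined the asymptotically best accuracy of two-stage Robust CVaR on bounded losses. It is governed by the distance from the set of means to the $l_1$-ball of radius $\ln r$. For a ball of fixed radius in many dimensions, no choice of regimes or norm gives a vanishing error with polynomial size. The norm constraint does reduce the exponent from order $m$ to $\delta\sqrt m$, and a box on the weights already achieves this.

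The same thresholds hold for the robust entropy-based risk $\sup_{P\in S}\ln Pe^f$ of Fertis et al. (2012). Writing $e^f=1+(e-1)f'$ with $f'\in\mathcal L$ shows that its error lies between $1-1/e$ and $e-1$ times the error for $\alpha=1$.

These results concern a model that is fixed before the position is chosen. They do not exclude small models tailored to one position or to a restricted family of positions, except as stated in Corollary 3.1.

## Appendix A. Mathematical background

Parts (a) and (b) of the first proposition follow from the Neyman–Pearson lemma and the Cauchy–Schwarz inequality. For the other inequalities in this appendix, see Ledoux and Talagrand (1991) and Boucheron et al. (2013).

**Proposition A.1.** *The following hold in every dimension, with absolute constants $C_1,c_1>0$.*

(a) *For every event $A$, $N_a(A)\le\Phi(\Phi^{-1}(N_b(A))+|a-b|)$. The right side is concave in $N_b(A)$. In particular, $\|N_a-N_b\|_{TV}\le|a-b|/\sqrt{2\pi}$.*

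(b) *If $0\le h\le1$ and $\kappa>0$, then $\int h\,dN(a,\kappa I_m)\le e^{|a|^2/(2\kappa)}\big(\int h\,dN(0,\kappa I_m)\big)^{1/2}$.*

(c) *(Poincaré.) If $U\sim N(b,\operatorname{diag}(v))$ and $F$ is 1-Lipschitz, then $\operatorname{Var}F(U)\le\max_iv_i$.*

(d) *(Isoperimetry.) If $A$ is closed and $\gamma(A)\ge1/2$, then $\gamma\{x:\operatorname{dist}(x,A)>t\}\le e^{-t^2/2}$ for $t\ge0$.*

(e) *(Sudakov.) If $Z\sim\gamma$ and $E\sup_{b\in T}\langle b,Z\rangle\le\Gamma$, then $T$ contains a $\tau$-net of size at most $\exp(C_1\Gamma^2/\tau^2)$.*

(f) *(Lévy.) If $z$ is uniform on the unit sphere of $\mathbb R^m$ and $F$ is $L$-Lipschitz, then $\Pr\{F(z)>EF(z)+t\}\le2e^{-c_1mt^2/L^2}$ for $t\ge0$.*

**Proposition A.2.**

(a) *(Symmetrization and contraction.) Let $U_1,\dots,U_N$ be independent random vectors, and let $\sigma_k$ be independent uniform signs, independent of them. Let $p\ge0$ be a bounded Borel function, and let $\mathcal D$ be a uniformly bounded family of 1-Lipschitz functions. Then*
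$$E\sup_{D\in\mathcal D}\sum_kp(U_k)|D(U_k)|\le\sup_{D\in\mathcal D}E\sum_kp(U_k)|D(U_k)|+2E\sup_{D\in\mathcal D}\sum_k\sigma_kp(U_k)D(U_k).$$

(b) *(Sion, 1958.) Let $X$ and $Y$ be convex subsets of topological vector spaces, one of them compact. If $F(x,y)$ is convex and continuous in $x$, and concave and continuous in $y$, then $\inf_X\sup_YF=\sup_Y\inf_XF$.*

(c) *(Entropy inequality.) For Borel $h\ge0$, $Ph\le\mathrm{KL}(P\|\gamma)+\ln\int e^h\,d\gamma$.*
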